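\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\mbbr}{\mathbb{R}}
\newcommand{\mbbz}{\mathbb{Z}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title[Testing the integrated Ornstein-Uhlenbeck specification]
{Testing the integrated Ornstein-Uhlenbeck specification in a non-Gaussian linear mixed-effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

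\begin{abstract}
We ask whether the integrated Ornstein-Uhlenbeck form of the system noise in a L\'evy-driven mixed-effects model can be checked from a few scheduled visits, when the laws of the driving noise, random effects and measurement errors are unknown. For Gaussian driving noise it cannot. If there are jumps, the whole response function is identified up to scale among all strictly concave ones, as soon as there are at least two visits and more visits than random effects. The attainable precision depends on the arithmetic of the schedule. For three or more visits at the integers $1,2,\dots$ and one at a non-Liouville irrational time $\al$, we prove that the minimax separation rate for $N$ individuals and $m$-smooth alternatives has the exact order $\max_{q\ge1}\min\{q^{-m},N^{-1/4}/\|q\al\|\}$. This is $N^{-m/(4m+4)}$ for badly approximable $\al$, and it is attained by an explicit test based on six cumulants. For rational $\al$, no test does better than a logarithmic rate.
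\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

In the linear mixed-effects model of Taylor, Cumberland and Sy \cite{TCS}, serial dependence within an individual is carried by an integrated Ornstein-Uhlenbeck (intOU) process. Imamura and Masuda \cite{IM} let this process be driven by a L\'evy process and developed the Gaussian quasi-likelihood analysis of the resulting model. Their inference leaves the distributions unspecified but takes the dynamics as given: the effect of a shock on the slope of a trajectory dies out exponentially. Other dynamics are in use. Fractional Brownian motion was fitted to CD4 counts in \cite{Sti} and is named as an alternative in \cite[Section 6]{IM}. Further non-Gaussian models are studied in \cite{Asar}.

This paper asks whether the exponential law can be checked against nonparametric alternatives when individuals are seen only at a few scheduled times. Covariances then supply finitely many numbers and cannot settle the matter. We show that jumps in the driving noise do settle it, and we determine how precisely.

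\subsection{Setup and objective}

Independent individuals $i=1,\dots,N$ are observed at times $0<t_1<\dots<t_n$ according to
\begin{equation}\label{model}
Y_i=X_i\beta+Zb_i+W_i+\ep_i\in\mbbr^n,
\end{equation}
where $W_i=(W_i(t_j))_{j=1}^n$ and
\[
W_i(t)=\int_{\mbbr}\{G(t-s)-G(-s)\}\,dL_i(s).
\]
We make the following standing assumptions.
\begin{itemize}
\item The matrices $X_i$ and $Z$ are known and non-random.
\item The $L_i$ are copies of a centered two-sided L\'evy process $L$ with $\mathrm{Var}[L(1)]=1$ and L\'evy measure $\nu$. The cumulants of $L(1)$ are $\kappa_2=1$ and $\kappa_k=\int \xi^k\nu(d\xi)$ for $k\ge3$.
\item The random effects $b_i$ are i.i.d., and so are the errors $\ep_{ij}$. Both are centered, and $b_i$, $L_i$, $\ep_i$ are independent. As in \cite{IM}, all moments of $b_1$, $L(1)$ and $\ep_{11}$ are finite.
\item The \emph{response function} $G$ belongs to the class $\mcg$ of continuous functions which vanish on $(-\infty,0]$, are positive and strictly concave on $(0,\infty)$, and satisfy $\int\{G(x+1)-G(x)\}^2dx<\infty$.
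\end{itemize}
Thus $G(x)$ is the effect of a unit shock after time $x$, and concavity says that its effect on the slope fades. The intOU process with autoregression parameter $\lam$ and scale $\sigma$ corresponds to
\begin{equation}\label{OU}
G(x)=a(1-e^{-\lam x}),\qquad x\ge0,
\end{equation}
with $a=\sigma/\lam$. The choice $G(x)=ax^{H-1/2}$, $1/2<H<1$, gives a fractional L\'evy process. Note that we take the errors to be i.i.d., whereas \cite{IM} only needs them to be uncorrelated. In an unbalanced study, \eqref{model} describes any group of individuals who share $n$ visits and the corresponding rows of the random-effect design.

Our objective is to test \eqref{OU} within $\mcg$, with $\beta$ and the laws of $L$, $b_1$ and $\ep_{11}$ unknown. There are two main results.
\begin{enumerate}
\item If $\nu\neq0$, $n\ge2$ and $\rank Z<n$, then $G$ is identified on the whole half-line up to a constant factor (Theorem \ref{thm:id}). None of the three conditions can be dropped. With a random intercept, two visits are enough.
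\item On an integer schedule, only deviations from \eqref{OU} of logarithmic size can be uniformly detected. One visit at a suitable irrational time makes the rate polynomial, and we find its exact order (Theorem \ref{thm:rate}).
\end{enumerate}

\subsection{Outline}

Section \ref{sec:id} treats identification and Section \ref{sec:test} treats testing. Section \ref{sec:rem} shows that for a random intercept, with or without a random slope, the remaining ingredients of the model are identified too.

\subsection{Comments on earlier work}

That non-Gaussianity can restore identification goes back to Reiers{\o}l \cite{Rei}. Bonhomme and Robin \cite{BR} use matrices of higher-order cumulants in noisy factor models, and Ben-Moshe \cite{BM} identifies moving-average coefficients in a short panel. These models have finitely many independent factors and finitely many unknown loadings. In \eqref{model} there is a continuum of both.

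For L\'evy-driven moving averages, Belomestny, Panov and Woerner \cite{BPW} estimate the L\'evy measure from a long record with known kernel. Kampf, Shevchenko and Spodarev \cite{KSS} estimate the kernel of a stable moving average from a long high-frequency record, and note that low-frequency data do not identify it in general. Bendory et al.\ \cite{Ben} recover a finite signal from shifted, subsampled and noisy copies, up to rearrangements of its subsignals. The time changes in our lower bounds are related to those rearrangements. Here we see only one $n$-dimensional marginal of the process, convolved with unknown laws.

We borrow two techniques. Step 1 in the proof of Proposition \ref{prop:curve} is a multiplicative version of the cross-relation used in blind channel identification \cite{Xu}. The logarithmic lower bound uses moment matching under Gaussian noise, as in \cite{LNS}. Rates governed by Diophantine approximation were found in a linear deconvolution problem by Johnstone and Raimondo \cite{JR}. For the framework of minimax testing, see \cite{IS}.

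\subsection{Basic notation}

We write $e_1,\dots,e_n$ for the standard basis of $\mbbr^n$ and $\|x\|$ for the distance from $x\in\mbbr$ to $\mbbz$, and we set $t_0=0$. The relation $A\lesssim A'$ means $A\le CA'$. The positive constants $c$ and $C$ may change from line to line. With $G\in\mcg$ we associate the bounded, square-integrable curve
\[
g(x)=\big(G(t_j+x)-G(x)\big)_{j=1}^n,\qquad x\in\mbbr .
\]
Objects belonging to a second model carry a tilde.

\section{Identification of the response function}\label{sec:id}

\subsection{Cumulant contrasts}

Let $\Psi_L$ be the characteristic exponent of $L$. By \cite{RR}, $W_i$ is infinitely divisible with exponent
\begin{equation}\label{exponent}
u\mapsto\int\Psi_L(u\cdot g(x))\,dx ,
\end{equation}
so its $k$th cumulant tensor is $\kappa_k\int g(x)^{\otimes k}dx$ for $k\ge2$.

For a homogeneous polynomial $P$ of degree $k\ge2$ on $\mbbr^n$, define $\mck(P)$ by replacing each monomial $y_{j_1}\cdots y_{j_k}$ with the joint cumulant of $Y_{1j_1},\dots,Y_{1j_k}$. If $P$ vanishes on the column space of $Z$, the random effect does not contribute, and
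\begin{equation}\label{cum}
\mck(P)=\kappa_k\int P(g(x))\,dx+\kappa_k^{\ep}\sum_{j=1}^nP(e_j),
\end{equation}
where $\kappa_k^\ep$ is the $k$th cumulant of $\ep_{11}$. Let $\mcp_k$ be the space of such polynomials which also satisfy $\sum_jP(e_j)=0$. For $P\in\mcp_k$ the errors drop out as well.

\subsection{Recovery of the curve}

By \eqref{cum}, the data give some of the moments of the curve $g$, with an unknown factor in each degree. This turns out to be enough.

\begin{prop}\label{prop:curve}
Let $n\ge2$, $\rank Z<n$ and $G,\wt G\in\mcg$. Suppose that for every even $k\ge4$ there is $c_k>0$ such that
\begin{equation}\label{prop}
\int P(g(x))\,dx=c_k\int P(\wt g(x))\,dx,\qquad P\in\mcp_k .
\end{equation}
Then $\wt G$ is a constant multiple of $G$.
\end{prop}

\begin{proof}
Choose $h\ne0$ with $Z^\top h=0$. If $h$ has at least two non-zero entries, discard the visits with $h_j=0$. Otherwise keep the visit with $h_j\neq0$ and one other. The hypothesis is preserved, and now either all $h_j\ne0$, or $n=2$ and $h$ is a multiple of $e_1$ or $e_2$. Put
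\begin{gather*}
w(y)=y_{n-1}y_n(h\cdot y)^2,\qquad E=\{y\in[0,\infty)^n: w(y)>0\},\\
d(y)=y_n-y_{n-1},\qquad \varrho(y)=y_{n-1}/y_n .
\end{gather*}
On $(0,\infty)$, each $G\in\mcg$ is strictly increasing, and both $G$ and $\log G$ are strictly concave. This gives the following facts, which also hold for $\wt g$.
\begin{itemize}
\item[(a)] $g_j$ vanishes on $(-\infty,-t_j]$, increases strictly on $[-t_j,0]$, and is positive and strictly decreasing on $[0,\infty)$. Hence $g(x)\in E$ if and only if $x>-t_{n-1}$ and $h\cdot g(x)\ne0$.
\item[(b)] $d(g(x))$ is strictly decreasing on $[-t_{n-1},\infty)$.
\item[(c)] $\varrho(g(x))$ increases strictly from $0$ on $(-t_{n-1},0]$, and it exceeds $\varrho_*:=t_{n-1}/t_n$ on $[0,\infty)$. Hence it takes each value in $(0,\varrho_*)$ exactly once.
\item[(d)] $g(x)\in E$ for all but at most one $x\in(-t_{n-1},-t_{n-2})$. Indeed, on this interval $h\cdot g=g_n\{h_{n-1}\varrho(g)+h_n\}$.
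\end{itemize}
Let $\mu$ and $\wt\mu$ be the restrictions to $E$ of the images of Lebesgue measure under $g$ and $\wt g$.

\emph{Step 1: removing the factors $c_k$.}
The measures $w\,d\mu$ and $w\,d\wt\mu$ are finite, non-zero and boundedly supported. Normalize them, and let $\xi$ and $\wt\xi$ be independent random vectors with the resulting laws. If $P$ is homogeneous of even degree $k\ge0$, then $wP\in\mcp_{k+4}$. By \eqref{prop}, $\mathbb E[P(\xi)]=c'_k\mathbb E[P(\wt\xi)]$ with $c_k'$ independent of $P$. Therefore
\[
\mathbb E[P(\xi)Q(\wt\xi)]=\mathbb E[P(\wt\xi)Q(\xi)]
\]
whenever $P$ and $Q$ are homogeneous of the same even degree. This says that the random matrices $\xi\wt\xi^\top$ and $\wt\xi\xi^\top$ have the same moments of even degree. They are bounded and have nonnegative entries, so they have the same law by the Stone-Weierstrass theorem. Taking the last column, and the ratio of the last two entries of the last row, we get
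\[
\big(\wt\xi_n\,\xi,\ \varrho(\wt\xi)\big)\overset{\mathcal L}{=}\big(\xi_n\,\wt\xi,\ \varrho(\xi)\big).
\]
By (c) and (d), the event $\{\varrho(\xi)<\varrho_*\}$ has positive probability, and on it $\xi_n=a(\varrho(\xi))$ for a non-random positive function $a$. The same holds for $\wt\xi$ with a function $\wt a$. Conditioning on the second component, we find $r\in(0,\varrho_*)$ such that $\wt a(r)\xi$ and $a(r)\wt\xi$ have the same law.

Multiply $\wt G$ by $a(r)/\wt a(r)$, which only changes the constants $c_k$. Then $\mu=c\wt\mu$ for some $c>0$. It remains to prove that $G=\wt G$.

\emph{Step 2: $c=1$.}
By symmetry we may assume $c\le1$. Suppose that $g(u-t_{n-1})$ and $\wt g(u-t_{n-1})$ lie in $E$ for almost every $u\in(0,\ell)$, where $\ell\le\infty$. We claim that
\begin{equation}\label{clock}
g(cu-t_{n-1})=\wt g(u-t_{n-1}),\qquad 0<u<\ell .
\end{equation}
Put $\theta(y)=\mu(\{z:d(z)>d(y)\})$. By (b), $\theta(g(u-t_{n-1}))$ and $\theta(\wt g(u-t_{n-1}))$ are non-decreasing in $u>0$, and for $u<\ell$ they equal $u$ and $cu$, respectively. For $v<\ell$, integrating $y$ over $\{\theta<cv\}$ with respect to $\mu=c\wt\mu$ gives
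\[
\int_0^{cv}g(u-t_{n-1})\,du=c\int_0^v\wt g(u-t_{n-1})\,du .
\]
Differentiation in $v$ proves \eqref{clock}.

If $n\ge3$, then by (d) both $\mu$ and $\wt\mu$ give mass $t_{n-1}-t_{n-2}$ to $\{y_{n-2}=0\}$, so $c=1$. If $n=2$, then \eqref{clock} holds with $\ell=t_1$ and gives $G(ct_1)=\wt G(t_1)$. The essential supremum of $y_1$ is $G(t_1)$ under $\mu$ and $\wt G(t_1)$ under $\wt\mu$. Hence $G(ct_1)=G(t_1)$, and again $c=1$.

Thus $\mu=\wt\mu$. Taking $P=w(y)y_n^{k-4}$ in \eqref{prop} shows that all $c_k=1$.

\emph{Step 3: $G=\wt G$.}
If $n=2$ and $h$ is a multiple of $e_1$ or $e_2$, then \eqref{clock} holds with $\ell=\infty$. So $g_1=\wt g_1$, and $G=\wt G$ follows by induction over intervals of length $t_1$.

Now let all $h_j\ne0$. Parts of the curve may then be hidden in the hyperplane $h\cdot y=0$. Put $\delta=t_n-t_{n-1}$ and apply \eqref{prop} to
\[
P(y)=(h\cdot y)\big(y_n^{k-1}/h_n-y_{n-1}^{k-1}/h_{n-1}\big)\in\mcp_k .
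\]
The integrals over $x>-t_{n-1}$ agree because $\mu=\wt\mu$. What remains is $\int_0^\delta G^k=\int_0^\delta\wt G^k$ for all even $k\ge4$. So $G$ and $\wt G$ have the same distribution under Lebesgue measure on $(0,\delta)$. Being increasing and continuous, they agree on $[0,\delta]$.

Suppose that $x_*:=\sup\{x:G=\wt G\text{ on }[0,x]\}$ is finite, and put $x_0=x_*-t_n\ge-t_{n-1}$. Then $g=\wt g$ on $(-\infty,x_0]$, and their first $n-1$ coordinates agree on $(-\infty,x_0+\delta]$. By (a), we can choose $x_1\in(x_0,x_0+\delta)$ such that $g_{n-1}$ is strictly monotone on $[x_0,x_1]$. By (b), for $z$ slightly below $d(g(x_0))$,
\[
\{x>x_0:d(g(x))>z\}=(x_0,x'),\qquad\{x>x_0:d(\wt g(x))>z\}=(x_0,x'')
\]
with $x',x''\in(x_0,x_1]$. For bounded measurable $\chi$, integrate $(h\cdot y)\chi(y_{n-1})1_{\{d(y)>z\}}$ with respect to $\mu=\wt\mu$. The contributions of $x\le x_0$ cancel, leaving
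\[
\int_{x_0}^{x'}(h\cdot g)\,\chi(g_{n-1})\,dx=\int_{x_0}^{x''}(h\cdot\wt g)\,\chi(g_{n-1})\,dx .
\]
Hence $h\cdot g=h\cdot\wt g$ on $(x_0,\min(x',x''))$. Since $h_n\ne0$, we get $g_n=\wt g_n$ there, that is, $G(t_n+x)=\wt G(t_n+x)$. This contradicts the definition of $x_*$.
\end{proof}

\subsection{Identification and its limits}

\begin{thm}\label{thm:id}
Let $n\ge2$ and $\rank Z<n$. Suppose that two models \eqref{model} with the same design give the same law to $Y_1$, and that $\nu\ne0$ in the first. Then there is $a>0$ such that $\wt G=aG$ on $\mbbr$ and $\kappa_k=a^k\wt\kappa_k$ for all $k\ge4$. In particular, either both models have intOU system noise, with the same $\lam$, or neither does.
\end{thm}

\begin{proof}
By \eqref{cum}, $\kappa_k\int P(g)=\wt\kappa_k\int P(\wt g)$ for $P\in\mcp_k$. For the polynomial $w(y)y_n^{k-4}$ of the preceding proof, both integrals are positive. For even $k\ge4$ we have $\kappa_k>0$, hence $\wt\kappa_k>0$, and Proposition \ref{prop:curve} applies. The same polynomial then gives the relation between the cumulants.
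\end{proof}

\begin{prop}\label{prop:sharp}
The conditions of Theorem \ref{thm:id} cannot be dropped.
\begin{enumerate}
\item If $n=1$ or $\rank Z=n$, any two pairs $(G,L)$ and $(\wt G,\wt L)$ can be completed to models with the same law of $Y_1$.
\item Let $\nu=0$, and let $G\in\mcg$ have a continuous, strictly negative second derivative on $(0,\infty)$, as \eqref{OU} does. For any finite set of visit times there is $\wt G\in\mcg$ which equals $G$ near $0$, differs from $G$, and gives the same law to $W_1$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) If $\rank Z=n$, give $Zb_1$ the law of $\wt W_1$ and $Z\wt b_1$ the law of $W_1$. If $n=1$, do the same with the errors.

(2) The law of $W_1$ is determined by $v_l(G)=\int\{G(x+\tau_l)-G(x)\}^2dx$, where $\tau_1,\dots,\tau_p$ are the distinct positive values among the $t_j$ and $t_j-t_k$. The derivative of $v_l$ in a direction $\psi\in C_c^\infty(0,\infty)$ is $2\int\psi F_l$, where
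\[
F_l(x)=2G(x)-G(x+\tau_l)-G(x-\tau_l).
\]
On $(0,\infty)$, $F_l$ fails to be differentiable exactly at $\tau_l$, so the $F_l$ are linearly independent. Choose linearly independent $\psi_0,\dots,\psi_p\in C_c^\infty(0,\infty)$ such that $(\int\psi_jF_l)_{j,l=1}^p$ is invertible. By the implicit function theorem, there are arbitrarily small $\theta\ne0$ for which $\wt G=G+\sum_{j=0}^p\theta_j\psi_j$ satisfies $v_l(\wt G)=v_l(G)$ for all $l$. For small $\theta$ we have $\wt G\in\mcg$.
\end{proof}

\section{Minimax specification testing}\label{sec:test}

\subsection{Construction and asymptotics}

Fix an integer $m\ge2$ and constants $B\ge2$ and $T>0$. Let $\mcg_m(B)$ consist of those $G\in\mcg$ for which $G^{(m-1)}$ is Lipschitz on $(0,\infty)$ and, for almost every $x>0$,
\[
\max_{0\le j\le m}|G^{(j)}(x)|\le B,\qquad G''(x)\le-B^{-1}e^{-Bx}.
\]
We measure the deviation from the intOU family by
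\[
\dist(G)=\inf_{a,\lam>0}\ \sup_{0\le x\le T}\big|G(x)-a(1-e^{-\lam x})\big| .
\]

\begin{ass}\label{ass}~
\begin{enumerate}
\item The visit times are $1,2,\dots,J$ and $\al$, where $\al>J\ge3$. The rows of $Z$ are either $1$ (random intercept) or $(1,t_j)$ (random intercept and slope).
\item The $X_i$ are bounded, and the smallest eigenvalue of $N^{-1}\sum_iX_i^\top X_i$ is bounded away from $0$ for large $N$.
\item The laws of $(L(1),b_1,\ep_{11})$ range over a fixed family on which the twelfth moments are bounded and $\kappa_4$ is bounded away from $0$. In at least one member, $L$ has bounded jumps and $\ep_{11}$ is Gaussian with variance $\sigma_\ep^2>0$.
\end{enumerate}
\end{ass}

The last requirement is used only for the lower bounds. The minimax testing risk at separation $r>0$ is
\[
\mcr_N(r)=\inf_{\varphi}\Big\{\sup_{G\text{ of the form }\eqref{OU}}\mathbb E[\varphi]+\sup_{\dist(G)\ge r}\mathbb E[1-\varphi]\Big\}.
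\]
The infimum is over all tests based on $Y_1,\dots,Y_N$. The suprema are over $G\in\mcg_m(B)$, all $\beta$, and the family in Assumption \ref{ass}(3).

Our test uses only the visits at $1,2,3$ and $t_n=\al$. Put
\[
d_1(y)=y_2-y_1,\qquad d_2(y)=y_3-y_2,\qquad d_3(y)=y_n-y_1 .
\]
For a random intercept let $k=4$ and $w(y)=y_1y_2$. For a random intercept and slope let $k=6$ and $w(y)=y_1y_2(y_1-2y_2+y_3)^2$. In both cases $wd_jd_l\in\mcp_k$, so
\begin{equation}\label{M}
M_{jl}:=\mck(wd_jd_l)=\kappa_k\int w(g)\,d_j(g)\,d_l(g)\,dx,\qquad 1\le j,l\le3,
\end{equation}
is a Gram matrix. Define
\[
S=\Big(M_{22}-\frac{M_{12}^2}{M_{11}}\Big)+\Big(M_{33}-\frac{M_{13}^2}{M_{11}}\Big)\ge0 .
\]
The weight $w(g(x))$ vanishes for $x\le-1$. Under \eqref{OU}, each $d_j(g(x))$ is a multiple of $e^{-\lam x}$ for $x>-1$, so $S=0$. This suggests the following procedure.
\begin{description}
\item[Stage 1] Compute the least-squares estimator $\wt\beta_N$ and the residuals $Y_i-X_i\wt\beta_N$.
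\item[Stage 2] Compute $\hat M_{jl}$ and $\hat S_N$ from the cumulants of the empirical distribution of the residuals. Set $\hat S_N=0$ if $\hat M_{11}\le0$.
\item[Stage 3] Reject \eqref{OU} if $\sqrt N\hat S_N$ exceeds a constant.
\end{description}

For irrational $\al$ and $\eta>0$, define
\[
r(\eta)=\max_{q\in\mathbb N}\ \min\Big\{q^{-m},\ \frac{\eta}{\|q\al\|}\Big\},\qquad r_N=r(N^{-1/4}).
\]
Then $r_N\to0$. By Dirichlet's theorem, for every $Q\ge1$ there is $q\le Q$ with $\|q\al\|\le1/Q$. Taking $Q=\eta^{-1/(m+1)}$ gives
\begin{equation}\label{dirichlet}
r(\eta)\ge\eta^{m/(m+1)},\qquad 0<\eta\le1 .
\end{equation}
Recall that an irrational $\al$ is non-Liouville if $\|q\al\|\ge cq^{-\tau}$ for some $c,\tau>0$ and all $q\ge1$.

\begin{thm}\label{thm:rate}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item If $\al$ is irrational, then $\lim_{C\to\infty}\limsup_{N}\mcr_N(Cr_N)=0$, and this is achieved by the above test.
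\item If $\al$ is irrational and non-Liouville, then $\lim_{c\downarrow0}\liminf_N\mcr_N(cr_N)=1$.
\item If $\al$ is rational, then $\mcr_N\big(c(\log\log N/\log N)^m\big)\to1$ for some $c>0$.
\end{enumerate}
\end{thm}

\begin{rem}
If $\|q\al\|\ge cq^{-\tau}$ for all $q$, then $r_N\lesssim N^{-m/(4m+4\tau)}$. Together with \eqref{dirichlet}, this shows that the minimax rate is $N^{-m/(4m+4)}$ for badly approximable $\al$, such as a quadratic irrational, and $N^{-m/(4m+4)+o(1)}$ for almost every $\al$. For $m=2$ the exponent is $1/6$. The statistic $\hat S_N$ involves no smoothing parameter and does not depend on $m$.
\end{rem}

\begin{rem}
Discarding observations cannot decrease the risk. Hence part (3) also covers unbalanced designs whose visits are selected from $\{1,\dots,20\}$, the schedule used in \cite[Section 5.1]{IM}.
\end{rem}

The form of $r_N$ has a simple explanation. A time change of $G$ with period $1/q$ can have amplitude $\gamma\lesssim q^{-m}$, and it is almost invisible at integer times. The visit at $\al$ is out of phase by $\|q\al\|$, so it reveals a discrepancy of size $\gamma\|q\al\|$. Only the square of this discrepancy affects the law of the data, and it must exceed $N^{-1/2}$ to be detected.

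\subsection{Proof of Theorem \ref{thm:rate}}

Constants in this subsection are uniform over $N$, $\beta$, $G\in\mcg_m(B)$ and the family of laws.

\subsubsection{Upper bound}

The main step is a deterministic stability estimate.

\begin{lem}\label{lem:stab}
Let $\al$ be irrational and $\eta>0$. If $S\le\eta^2$, then $\dist(G)\lesssim r(\eta)$.
\end{lem}

\begin{proof}
For $\eta\ge1$ we have $r(\eta)=1$ and $\dist(G)\le B$, so let $\eta<1$. For $u>0$ put $D(u)=G(u+1)-G(u)$. At $x=u-1$, the functions $d_1(g)$, $d_2(g)$, $d_3(g)$ equal
\[
D(u),\qquad D(u+1),\qquad G(u+\al-1)-G(u).
\]
Let $U=T+\al+3$. By the definition of $\mcg_m(B)$, on $(0,U]$ we have $w(g(u-1))\ge cu$, $D(u+1)\ge c$ and $D(u)-D(u+1)\ge c$. These three functions are nonnegative on all of $(0,\infty)$. Also $\kappa_k\ge c$, since $\kappa_6\ge\kappa_4^2$. The $M_{jl}$ are bounded, since $0\le g_j\le B$ and $\int g_j\le Bt_j$. Hence \eqref{M} gives
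\begin{equation}\label{bounds}
M_{11}\ge c,\qquad \rho:=\frac{M_{12}}{M_{11}}\in[c,1-c],\qquad R:=\frac{M_{13}}{M_{11}}\in[0,C].
\end{equation}
Put $\lam=-\log\rho$ and
\[
f_1(u)=D(u+1)-\rho D(u),\qquad f_2(u)=G(u+\al-1)-G(u)-RD(u).
\]
Then $S=\kappa_k\int_0^\infty w(g(u-1))(f_1^2+f_2^2)\,du$, so
\begin{equation}\label{resid}
\int_0^Uu\,(f_1^2+f_2^2)\,du\lesssim\eta^2 .
\end{equation}

\emph{Step 1: the integer visits.}
Write $G=A_0-e^{-\lam u}p_0$ on $[0,\infty)$, where
\[
A_0(u)=G(u)+\frac{D(u)}{1-\rho},\qquad p_0(u)=\frac{e^{\lam u}D(u)}{1-\rho}.
\]
These functions are nearly periodic:
\[
A_0(u+1)-A_0(u)=\frac{f_1(u)}{1-\rho},\qquad p_0(u+1)-p_0(u)=\frac{e^{\lam(u+1)}f_1(u)}{1-\rho}.
\]
Fix $\chi\in C_c^\infty(1,3)$ with $\chi\ge0$ and $\sum_{l\in\mbbz}\chi(\cdot+l)=1$. Set
\[
A=\sum_l(\chi A_0)(\cdot+l),\qquad p=\sum_l(\chi p_0)(\cdot+l).
\]
Both are $1$-periodic with bounded derivatives up to order $m$, and $p\ge c$. For $0<u\le U$, telescoping bounds $|A-A_0|(u)+|p-p_0|(u)$ by a constant times the sum of $|f_1(v)|$ over $v\in u+\mbbz$ with $\min(u,1)\le v\le U$. By \eqref{resid}, the remainder $f=G-A+e^{-\lam u}p$ therefore satisfies
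\begin{equation}\label{f}
\int_0^Uuf^2\,du\lesssim\eta^2,\qquad |f^{(m)}|\lesssim1 .
\end{equation}
For $u\in[0,T]$ and $0<\delta\le1$, let $\Pi$ be the Taylor polynomial of $f$ at $u$ of degree $m-1$. By scaling and the equivalence of norms on polynomials of that degree,
\[
|f(u)|=|\Pi(u)|\lesssim\Big(\frac1\delta\int_{u+\delta}^{u+2\delta}\Pi^2\Big)^{1/2}\lesssim\delta^m+\frac\eta\delta .
\]
Taking $\delta=\eta^{1/(m+1)}$ and using \eqref{dirichlet}, we get $\sup_{[0,T]}|f|\lesssim r(\eta)$.

\emph{Step 2: the visit at $\al$.}
Insert $G=A-e^{-\lam u}p+f$ into $f_2$. By \eqref{resid} and \eqref{f}, the function
\[
\{A(u+\al)-A(u)\}-e^{-\lam(u+\al-1)}\{p(u+\al)-R'p(u)\}
\]
has norm $O(\eta)$ in $L^2(1,3)$, where $R'=e^{\lam(\al-1)}\{1-R(1-\rho)\}$. Both expressions in braces in the display are $1$-periodic. Comparing $u$ with $u+1$ and using \eqref{bounds}, we see that each has norm $O(\eta)$ in $L^2(0,1)$. Integrating the second gives $|1-R'|\lesssim\eta$, because $p\ge c$. Thus, for $F=A$ and $F=p$, the function $F(\cdot+\al)-F$ has norm $O(\eta)$ in $L^2(0,1)$. In terms of the Fourier coefficients $F_l$,
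\begin{equation}\label{fourier}
\sum_{l\in\mbbz}|F_l|^2\,\|l\al\|^2\lesssim\eta^2 .
\end{equation}

\emph{Step 3: small divisors.}
Write $r=r(\eta)$, and let $Q\ge0$ be the number of integers $l\ge1$ with $l^{-m}>r$. By the definition of $r$, we have $\|l\al\|\ge\eta/r$ for $1\le l\le Q$. So the points $0,\al,\dots,Q\al$ are $\eta/r$-separated modulo $1$, and
\[
\sum_{l=1}^Q\|l\al\|^{-2}\le2\sum_{j\ge1}(j\eta/r)^{-2}\lesssim r^2/\eta^2 .
\]
By \eqref{fourier} and the Cauchy-Schwarz inequality, $\sum_{0<|l|\le Q}|F_l|\lesssim r$.

Fix $\chi_0\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Multiplying $F_l$ by $\chi_0(l/(Q+1))$ amounts to convolving $F$, at scale $1/(Q+1)$, with a Schwartz kernel of integral $1$ whose higher moments vanish. This changes $F$ uniformly by $O((Q+1)^{-m})=O(r)$. Hence $\sup|F-F_0|\lesssim r$.

Let $\bar A$ and $\bar p>0$ be the means of $A$ and $p$. We have shown that $|G(u)-\bar A+\bar pe^{-\lam u}|\lesssim r$ on $[0,T]$. Taking $u=0$ gives $|\bar A-\bar p|\lesssim r$, and the lemma follows.
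\end{proof}

We now prove part (1). We have $\mathbb E|\wt\beta_N-\beta|^2\lesssim1/N$, and $Y_i-X_i\beta$ has bounded twelfth moments. So the empirical moments of the residuals up to order six are within $O_p(N^{-1/2})$ of the moments of $Y_1-X_1\beta$, uniformly over the model. Since cumulants are polynomials in moments and $M_{11}\ge c$, the variables $\sqrt N(\hat S_N-S)$ are asymptotically tight, uniformly over the model.

Reject when $\sqrt N\hat S_N>C_1$, where $C_1\ge1$. Under \eqref{OU} we have $S=0$. If $S\le2C_1N^{-1/2}$, then Lemma \ref{lem:stab} gives
\[
\dist(G)\lesssim r(\sqrt{2C_1}\,N^{-1/4})\le\sqrt{2C_1}\,r_N .
\]
So for $C$ large enough, $\dist(G)\ge Cr_N$ implies $S>2C_1N^{-1/2}$. Both error probabilities are then at most $\sup\mathbb P[\sqrt N|\hat S_N-S|>C_1]$. The upper limit of this quantity as $N\to\infty$ tends to $0$ as $C_1\to\infty$. \qed

\subsubsection{Two lemmas for the lower bounds}

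From now on, fix $\beta$ and a member of the family with bounded jumps and Gaussian errors. Let $\phi$ be the density of $\ep_1$ and $\sigma_L^2$ the variance of the Brownian part of $L(1)$. For $y,z\in\mbbr^n$, put
\[
\Phi_y(z)=\frac{\sigma_L^2}{2}(z\cdot\nabla)^2\phi(y)+\int\{\phi(y-\xi z)-\phi(y)+\xi z\cdot\nabla\phi(y)\}\,\nu(d\xi).
\]
For $z$ in a bounded set and each fixed $j\ge1$, the boundedness of the jumps gives
\begin{equation}\label{Phi}
|\Phi_y(z)|\lesssim|z|^2e^{C|y|}\phi(y),\qquad|\partial_z^j\Phi_y(z)|\lesssim e^{C|y|}\phi(y).
\end{equation}

\begin{lem}\label{lem:tv}
Let $G_0,G_1\in\mcg$ have curves $g^0,g^1$, and put
\[
\Delta(y)=\int\{\Phi_y(g^1(x))-\Phi_y(g^0(x))\}\,dx .
\]
The total variation distance between the two laws of $(Y_1,\dots,Y_N)$ is at most $(N\int\Delta^2/\phi)^{1/2}$.
\end{lem}

\begin{proof}
Let $\Psi_0,\Psi_1$ be the exponents \eqref{exponent}. For $0\le s\le1$, let $\pi_s$ be the infinitely divisible law with exponent $(1-s)\Psi_0+s\Psi_1$, and put $\phi_s=\phi*\pi_s$. The Fourier transform of $\Delta$ is $\Psi_1-\Psi_0$ times that of $\phi$. By Fourier inversion, $\partial_s\phi_s=\Delta*\pi_s$. The Cauchy-Schwarz inequality gives $(\Delta*\pi_s)^2/\phi_s\le(\Delta^2/\phi)*\pi_s$, so
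\[
\int\big(\sqrt{\phi_1}-\sqrt{\phi_0}\big)^2dy\le\frac14\int_0^1\!\!\int\frac{(\partial_s\phi_s)^2}{\phi_s}\,dy\,ds\le\frac14\int\frac{\Delta^2}{\phi}\,dy .
\]
Adding $X_i\beta+Zb_i$ does not increase this squared Hellinger distance. It is subadditive over independent individuals and dominates the squared total variation distance.
\end{proof}

We take $G_0(x)=1-e^{-x}$ for $x\ge0$, and obtain the alternatives by periodic time changes.

\begin{lem}\label{lem:change}
There is $c_*>0$ with the following property. Let $q\ge4/T$ be an integer. Let $\zeta$ be a $1/q$-periodic function with $\zeta(0)=0$, with $\zeta^{(m-1)}$ Lipschitz, and with $|\zeta^{(j)}|\le c_*$ for $0\le j\le m$. Let $V$ be the inverse of $x\mapsto x+\zeta(x)$, and put $G_1=G_0\circ V$. Then $G_1\in\mcg_m(B)$ and $\dist(G_1)\gtrsim\sup|\zeta|$.
\end{lem}

\begin{proof}
The function $V(x)-x$ and its derivatives up to order $m$ are $O(c_*)$. Hence $G_1^{(j)}(x)=(-1)^{j-1}e^{-x}(1+O(c_*))$ for $x>0$ and $1\le j\le m$, which gives the first claim.

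Since $G_1(x+\zeta(x))=G_0(x)$, we have $\sup_{[0,T]}|G_1-G_0|\gtrsim\sup|\zeta|$. Choose a multiple $x_1\in[T/4,T/2]$ of $1/q$, so that $G_1=G_0$ at $x_1$ and $2x_1$. Suppose that $F(x)=a(1-e^{-\lam x})$ is within a small distance $\delta$ of $G_1$ on $[0,T]$. From $F(2x_1)/F(x_1)=1+e^{-\lam x_1}$ we get $\lam=1+O(\delta)$, and then $a=1+O(\delta)$. Thus $\sup_{[0,T]}|G_1-G_0|\lesssim\delta$, which gives the second claim.
\end{proof}

\subsubsection{Lower bound for irrational $\al$}

Let $q=q_N$ attain the maximum defining $r_N$. By \eqref{dirichlet},
\[
\|q\al\|\le N^{-1/4}/r_N\le N^{-1/(4m+4)} .
\]
Since $\al$ is non-Liouville, $q$ grows at least like a power of $N$. So we can fix an integer $K\ge1$ such that, for all large $N$,
\[
q^{-K}\le N^{-1/2},\qquad q\ge4/T,\qquad\|q\al\|\le1/16 .
\]
Let $\psi$ be the $K$th derivative of a non-zero function in $C_c^\infty(1/4,3/4)$, extended with period $1$. For a small $c_0>0$, put
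\[
\gamma=c_0r_N,\qquad\zeta(x)=\gamma\psi(qx).
\]
Since $\gamma\le c_0q^{-m}$, Lemma \ref{lem:change} applies, and $\dist(G_1)\gtrsim c_0r_N$. The implied constants here and below do not depend on $c_0$.

The function $v(x)=V(x)-x=-\zeta(V(x))$ is $1/q$-periodic and vanishes outside the intervals $q^{-1}(l+[1/4,3/4])$, $l\in\mbbz$. It satisfies
\begin{equation}\label{v}
|v^{(j)}|\lesssim\gamma q^j\quad(j=0,1,2),\qquad v=-\zeta+O(\gamma^2q).
\end{equation}
Choose $\theta$ with $\al-\theta\in q^{-1}\mbbz$ and $q|\theta|=\|q\al\|$. Then
\[
g^0(x)=\Gamma(x,x),\qquad g^1(x)=\Gamma\big(x+v(x),\,x+v(x+\theta)\big),
\]
where $\Gamma(x,x')\in[-1,1]^n$ has coordinates $G_0(j+x)-G_0(x)$ for $j\le J$ and last coordinate $G_0(\al+x')-G_0(x)$.

For a smooth function $\Phi$ on $\mbbr^n$, let $|\Phi|_*$ be the supremum over $[-1,1]^n$ of the absolute values of its derivatives of orders $1,\dots,K+3$. We claim that
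\begin{equation}\label{key}
\Big|\int\{\Phi(g^1)-\Phi(g^0)\}\,dx\Big|\lesssim|\Phi|_*\big(\gamma^2\|q\al\|^2+\gamma q^{-K}\big).
\end{equation}
The integrand vanishes outside the intervals $I_l=q^{-1}(l+[1/8,7/8])$ with $l\ge-q(\al+1)$. For $x\in I_l$, both $x+v(x)$ and $x+v(x+\theta)$ lie in $I_l$. No integer lies in $I_l$, and neither does $-\al$. So $\Lambda=\Phi\circ\Gamma$ is smooth on $I_l\times I_l$. Its derivatives of orders $1,\dots,K+3$ are $O(qs_l)$ there, where
\[
s_l=|\Phi|_*\,e^{-l/q}/q,\qquad\sum_{l\ge-q(\al+1)}s_l\lesssim|\Phi|_* .
\]

The moments of $\psi$ of order less than $K$ over $(0,1)$ vanish. For smooth $F$ and $|\theta'|\le|\theta|$, Taylor's formula therefore gives
\begin{equation}\label{osc1}
\Big|\int_{I_l}F(x)\zeta(x+\theta')\,dx\Big|\lesssim\gamma q^{-K-1}\sup_{I_l}|F^{(K)}| .
\end{equation}
By a change of variables and an integration by parts, this yields
\begin{equation}\label{osc2}
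\Big|\int_{I_l}F\circ V-\int_{I_l}F\Big|=\Big|\int_{I_l}F'\zeta\Big|\lesssim\gamma q^{-K-1}\sup_{I_l}|F^{(K+1)}| .
\end{equation}

Put $\Lambda_0(x)=\Lambda(x,x)$ and $\Lambda_1(x)=(\partial_{x'}\Lambda)(x,x)$. By \eqref{v}, $|v(x+\theta)-v(x)|\lesssim\gamma\|q\al\|$. Expanding $\Lambda$ in its second argument, we obtain
\[
\int_{I_l}\Phi(g^1)\,dx=\int_{I_l}\Lambda_0\circ V+H(\theta)-H(0)+O\big(s_l\gamma^2\|q\al\|^2\big),
\]
where
\[
H(\theta')=\int_{I_l}\Lambda_1(V(x))\,v(x+\theta')\,dx .
\]
By \eqref{osc2}, the first term on the right equals $\int_{I_l}\Phi(g^0)\,dx+O(s_l\gamma q^{-K})$. Since $v'=V'-1$, the same estimate gives
\[
H'(0)=\int_{I_l}\Lambda_1-\int_{I_l}\Lambda_1\circ V=O(s_l\gamma q^{-K}).
\]
For $|\theta'|\le|\theta|$, the function $v(\cdot+\theta')$ vanishes near the endpoints of $I_l$. Integrating by parts twice, and then using \eqref{v} and \eqref{osc1}, we get
\begin{align*}
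H''(\theta')&=\int_{I_l}(\Lambda_1\circ V)''(x)\,v(x+\theta')\,dx\\
&=-\int_{I_l}\Lambda_1''(x)\,\zeta(x+\theta')\,dx+O(s_l\gamma^2q^2)
=O\big(s_l(\gamma q^{-K}+\gamma^2q^2)\big).
\end{align*}
Hence $H(\theta)-H(0)=O(s_l(\gamma q^{-K}+\gamma^2\|q\al\|^2))$. Summing over $l$ proves \eqref{key}.

Now $\gamma\|q\al\|\le c_0N^{-1/4}$ and $\gamma q^{-K}\le c_0N^{-1/2}$. Applying \eqref{key} to $\Phi_y$ and using \eqref{Phi}, we find
\[
|\Delta(y)|\lesssim c_0N^{-1/2}e^{C|y|}\phi(y).
\]
By Lemma \ref{lem:tv}, the total variation distance between the laws of the data under $G_0$ and $G_1$ is $O(c_0)$. So $\liminf_N\mcr_N(cc_0r_N)\ge1-Cc_0$, and part (2) follows as $c_0\downarrow0$. \qed

\subsubsection{Lower bound for rational $\al$}

Fix an integer $q\ge4/T$ with $q\al\in\mbbz$, and let $K=\lceil2\log N/\log\log N\rceil$, which exceeds $m+2$ for large $N$. Define a function on $(-1,1)$ by
\[
\omega(\cos t)=\operatorname{sign}\sin((K+1)t),\qquad0<t<\pi .
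\]
The sine series of the right-hand side contains only multiples of the frequency $K+1$. Hence $\omega$ is orthogonal to all polynomials of degree less than $K$.

Let $\Omega$ be the $m$-fold integral of $\omega$ from $-1$. Its derivatives up to order $m$ are bounded uniformly in $K$, and those of order less than $m$ vanish at $\pm1$. Integration by parts shows that $\Omega'$ is orthogonal to polynomials of degree at most $K-m$. On some interval of length at least $2/(K+1)$, $\Omega$ is a polynomial of degree $m$ with leading coefficient $\pm1/m!$. So $\sup|\Omega|\gtrsim K^{-m}$.

Let $z(x)$ be the affine function of $e^{-x}$ that maps $[0,1/q]$ increasingly onto $[-1,1]$. Extend $\zeta(x)=c_0\Omega(z(x))$ with period $1/q$. For a small fixed $c_0$, Lemma \ref{lem:change} gives $G_1\in\mcg_m(B)$ with $\dist(G_1)\gtrsim K^{-m}$.

All visit times are multiples of $1/q$. Hence $g^1(x+\zeta(x))=g^0(x)$, and for each $l\in\mbbz$ the vector $g^0(l/q+x)$ is an affine function of $z(x)$ on $[0,1/q]$. For homogeneous $P$ with $2\le\deg P\le K-m$, it follows that
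\[
\int P(g^1)\,dx=\int P(g^0)(1+\zeta')\,dx=\int P(g^0)\,dx .
\]
In the expansion $\Phi_y(z)=\sum_{k\ge2}(-1)^k\kappa_k(z\cdot\nabla)^k\phi(y)/k!$, the terms with $k\le K-m$ therefore contribute nothing to $\Delta$. For the other terms we use $|\kappa_k|\le C^k$, $\int(|g^0|^k+|g^1|^k)\,dx\le C^k$, and the Hermite identity
\[
\int\frac{\{(z\cdot\nabla)^k\phi\}^2}{\phi}\,dy=k!\,(|z|/\sigma_\ep)^{2k}.
\]
Minkowski's inequality gives
\[
\Big(\int\frac{\Delta^2}{\phi}\Big)^{1/2}\le\sum_{k>K-m}\frac{C^k}{\sqrt{k!}}=N^{-1+o(1)} .
\]
By Lemma \ref{lem:tv}, the total variation distance tends to $0$. This proves part (3). \qed

\section{Remarks on the random intercept and slope case}\label{sec:rem}

For the two usual random-effect designs, the constant in Theorem \ref{thm:id} disappears.

\begin{cor}\label{cor}
In Theorem \ref{thm:id}, suppose that the rows of $Z$ are $1$ and $n\ge2$, or that they are $(1,t_j)$ and $n\ge3$. Then $\wt G=G$, and each of $L(1)$, $\ep_{11}$ and $b_1$ has the same moments in the two models. If these three laws are determined by their moments, then they coincide, and so do the laws of the continuous-time system noises.
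\end{cor}

\begin{proof}
We first find $P\in\mcp_k$ with $\int P(g)\,dx\ne0$ for $k=2,3$. For a random intercept, take $P=y_2^k-y_1^k$. For a random intercept and slope, define $h$ by
\[
h\cdot y=\frac{y_3-y_2}{t_3-t_2}-\frac{y_2-y_1}{t_2-t_1},
\]
so that $h_1>0>h_2$. By strict concavity, $h\cdot g(x)<0$ for $x>-t_1$. Hence $P=y_1y_2(h\cdot y)$ works for $k=3$.

For $k=2$, take $P=(h\cdot y)(y_1/h_1-y_2/h_2)$. It suffices to show that $\int(h\cdot g)g_j\,dx<0$ for $j=1,2$. The function $R(u)=\int_0^\infty G'(x)G'(x+u)\,dx$ is strictly decreasing for $u>0$, and
\[
\int g_jg_l\,dx=\int_0^{t_l}F_j(u)\,du,\qquad F_j(u):=\int_0^{t_j}R(|u-v|)\,dv .
\]
So $\int(h\cdot g)g_j\,dx$ is the mean of $F_j$ over $(t_2,t_3)$ minus its mean over $(t_1,t_2)$. For $j=1,2$, the monotonicity of $R$ gives $F_j\ge F_j(t_2)$ on $(t_1,t_2)$ and $F_j<F_j(t_2)$ on $(t_2,t_3)$. The difference of the means is therefore negative.

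By \eqref{cum}, $\kappa_k=a^k\wt\kappa_k$ now holds for all $k\ge2$, and $k=2$ gives $a=1$. Next, take $h$ with $Z^\top h=0$ and $h_1\ne0$, and apply \eqref{cum} to $(h\cdot y)y_1^{k-1}$. This identifies $\kappa_k^\ep$. Subtraction gives the cumulants of $Zb_1$, and $Z$ has full column rank.
\end{proof}

For comparison, two visits provide the Gaussian quasi-likelihood with three covariances. Even within the intOU family, the random-intercept model has four covariance parameters.

\section{Concluding remarks}

The jumps that the Gaussian quasi-likelihood ignores determine the dynamics of the system noise, even from two visits. How much of this information a sample reveals depends on the schedule. Integer visits allow at best logarithmic precision, while one additional visit at a badly approximable time gives the rate $N^{-m/(4m+4)}$.

For rational $\al$ we have proved only a lower bound, and for Liouville $\al$ only an upper bound. The exact rates in these cases, and for schedules with several incommensurate visits, remain open. We have not studied the finite-sample behavior of the test.

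\end{document}
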